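# Robust-to-Dynamics Linear Programming without Stability or an Interior Equilibrium

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robust-to-dynamics linear program minimizes a linear function over the points whose trajectory under a linear map $G$ stays in a polytope. Ahmadi and Günlük solve it in polynomial time when the origin is interior to the polytope and the spectral radius of $G$ is at most a constant below one. We remove both hypotheses, at the price of computing the optimum to $s$ bits rather than exactly. For arbitrary rational data, the affine hull of the feasible set and a point deep in its relative interior can be found in polynomial time. A feasible point within $2^{-s}$ of optimal can then be found in time polynomial in the input size, $s$, and two parameters that measure the rotation of $G$. This is polynomial time, for example, whenever $G$ has real eigenvalues. For unrestricted $G$, the same task is NP-hard and can be done in polynomial time with an NP oracle. In contrast, deciding the exact optimum is as hard as the Positivity problem for linear recurrences.**

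***Index Terms*— Robust optimization, linear programming, dynamical systems, facial reduction, computational complexity.**

## I. Introduction

Robust optimization asks for decisions that satisfy a whole family of constraints at once, and one of its main concerns is to tell the tractable families from the intractable ones. Ahmadi and Günlük [1], [2] proposed studying families generated by a dynamical system. Their basic model, the *robust to linear dynamics linear program* (R-LD-LP), is

$$\mathrm{opt}=\min_x\{c^Tx:\ AG^kx\le b,\ k=0,1,2,\ldots\},\tag{1}$$

where $P=\{x: Ax\le b\}$ is bounded. We write $\mathcal S$ for its feasible set.

The main theorem of [1, Theorem 3.1] assumes that

1) the spectral radius $\rho(G)$ is less than one, and
2) the origin is in the interior of $P$.

Its proof truncates (1) at a finite horizon. The horizon has polynomially many digits but can be exponentially large. Accordingly, the journal version [2, Theorem 2.7] states polynomial-time solvability for $\rho(G)\le\rho^*$, with $\rho^*<1$ fixed. Finite horizons go back to Gilbert and Tan [3]; see [4] for bounds on them and [5] for ergodic Markov chains.

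If either hypothesis is dropped, it can happen that no truncation describes $\mathcal S$ [2, Section 2]. Yet common models violate them: a conserved quantity gives the eigenvalue one, and a nonnegativity constraint puts the origin on the boundary. Our goal is to solve (1) with neither hypothesis. We assume only that $P$ is bounded and that the data are rational, of total bit size $L$. The table summarizes the results for feasible instances.

| | Dynamics | Origin | Accuracy | Time |
|---|---|---|---|---|
| [1], [2] | $\rho(G)\le\rho^*<1$ | interior | exact | $\mathrm{poly}(L)$ |
| Corollary 3.3 | no nonreal eigenvalue in $\rho^*<\lvert\lambda\rvert\le1$ | interior | $2^{-s}$ | $\mathrm{poly}(L,s)$ |
| Corollary 3.3 | real eigenvalues | anywhere | $2^{-s}$ | $\mathrm{poly}(L,s)$ |
| Theorem 3.1 | $\omega_q<\infty$, see (9) | anywhere | $2^{-s}$ | $\mathrm{poly}(L,s,q,\omega_q)$ |
| Theorem 4.1 | arbitrary | anywhere | $2^{-s}$ | $\mathrm{poly}(L,s)$, NP oracle |

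Under the hypotheses of the first row, Theorem 3.1 also recovers the exact optimal value. Unless P = NP, the oracle cannot be removed, and neither $q$ nor $\omega_q$ can be replaced by its logarithm (Theorem 4.3).

The closest work outside optimization concerns the termination of linear loops. Tiwari [6] and Braverman [7] use positive eigenvalues to decide whether some trajectory stays in a polyhedron. A continuous-time version is reduced to linear programming over algebraic numbers in [8], and convexity of the eventually feasible set is exploited in [9]. The recent preprint [10] computes the directions spanned by nonterminating states of more general loops. Our first step is a facial reduction [11] in the spirit of these papers. What we add to it is a polynomial running time and a margin, of polynomial bit size, that holds for all the infinitely many constraints at once. This margin is what makes efficient optimization possible.

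## II. Robust to linear dynamics linear programming in general

Let $G$ be $n\times n$, and let $a_1^T,\ldots,a_m^T$ be the rows of $A$. We begin by explaining why we do not ask for the exact optimum. The *Positivity problem* asks, for rational $a,v,F$, whether $a^TF^kv\ge0$ for all $k\ge0$. It is decidable up to order five [12], and recent preprints treat simple recurrences [13]. As far as we know, its decidability in general is open.

*Proposition 2.1:* Positivity reduces to deciding whether $\mathrm{opt}$ equals a given integer, even when $\rho(G)\le1/2$ and $0\in P$.

*Proof:* Assume $v\neq0$, and change basis so that $v$ is the all-ones vector. Let $G$ be a positive multiple of $F$ whose absolute row sums are at most $1/2$. Take $P=[-1,1]^n\cap\{a^Tx\ge0\}$ and $c=-v$. Then $\mathrm{opt}=-n$ if and only if $v\in\mathcal S$, which holds if and only if $a^TF^kv\ge0$ for all $k$. ∎

An *$s$-bit solution* of (1) is a point $x\in\mathcal S$ with $c^Tx\le\mathrm{opt}+2^{-s}$. Such a point may have to be irrational. We return it as a rational combination of real and imaginary parts of vectors, each with entries in $\mathbb Q(\lambda)$ for a single eigenvalue $\lambda$. Its digits can then be computed in polynomial time.

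We call a quantity *moderate* if it is bounded by $2^{p(L)}$ for a fixed polynomial $p$. We use two known facts.

- In polynomial time one can find the eigenvalues of a rational matrix, compare their moduli, and do linear algebra over each field $\mathbb Q(\lambda)$ [14]. The nonzero numbers that result are moderate and have moderate inverses. So do nonzero differences of moduli, since squared moduli are eigenvalues of the Kronecker square of the matrix.
- Linear programs over a real number field can be solved in time polynomial in their bit size and the degree of the field [15].

We never compute in the splitting field, whose degree may be exponential.

### A. Finding the span of the feasible set

Put $N=n+1$, $z=(t,x)$, $H=\mathrm{diag}(1,G)$, $h_0=(1,0)$, and $h_i=(b_i,-a_i)$ for $1\le i\le m$. Then $\mathcal S=\{x:(1,x)\in\mathcal C\}$, where

$$\mathcal C=\{z\in\mathbb R^N:\ h_i^TH^kz\ge0\ \text{ for } 0\le i\le m,\ k\ge0\}.$$

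Let $\Lambda$ be the spectrum of $H$. Let $\Pi_\lambda$ be the spectral projector onto the generalized eigenspace of $\lambda$, with $\Pi_\lambda=0$ if $\lambda\notin\Lambda$. For $\lambda\ne0$, define

$$\ell_{i,\lambda,j}(z)=h_i^T(\lambda^{-1}H-I)^j\,\Pi_\lambda z.$$

This vanishes for $j\ge N$. The binomial theorem gives

$$h_i^TH^kz=\sum_{\lambda\ne0}\sum_{j<N}\binom kj\lambda^k\,\ell_{i,\lambda,j}(z)+h_i^TH^k\Pi_0z,\tag{2}$$

and the last term is zero for $k\ge N$.

Order the pairs $(|\lambda|,j)$ lexicographically. Let $g_i(z)$ be the largest pair with $\ell_{i,\lambda,j}(z)\ne0$, or $(0,0)$ if there is none. Put

$$\Gamma=\{(r,j):\ r\in\Lambda,\ r>0,\ 0\le j<N\}\cup\{(0,0)\}.$$

Our first lemma is classical; compare [7], [16].

*Lemma 2.2:* If $z\in\mathcal C$, then $g_i(z)\in\Gamma$. If moreover $g_i(z)=(r,d)$ with $r>0$, then $\ell_{i,r,d}(z)>0$.

*Proof:* Suppose $g_i(z)=(r,d)$ with $r>0$. By (2), for $k\ge N$,

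$$0\le w_k:=\frac{h_i^TH^kz}{\binom kd r^k}=\sum_{|\lambda|=r}\ell_{i,\lambda,d}(z)(\lambda/r)^k+o(1).$$

For every complex $\lambda$ of modulus $r$, the Cesàro means of $w_k(\lambda/r)^{-k}$ tend to $\ell_{i,\lambda,d}(z)$. Since $w_k\ge0$, we get $|\ell_{i,\lambda,d}(z)|\le\ell_{i,r,d}(z)$. The left side is positive for some $\lambda$. Hence $\ell_{i,r,d}(z)>0$, and in particular $r\in\Lambda$. ∎

We now give each row a label $g_i\in\Gamma$, initially the largest element of $\Gamma$. For each positive $r\in\Lambda$, the current labels define a polyhedral cone $K_r$. It consists of the real vectors $v=\Pi_rv$ such that, for all $i$ and $j$,

$$\ell_{i,r,j}(v)=0\ \text{ if }(r,j)>g_i,\qquad \ell_{i,r,j}(v)\ge0\ \text{ if }(r,j)=g_i.$$

We apply the following rule for as long as possible.

> If $g_i=(r,d)$ with $r>0$, and no $v\in K_r$ has $\ell_{i,r,d}(v)\ge1$, replace $g_i$ by its predecessor in $\Gamma$.

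Write the final labels as $g_i=(r_i,d_i)$, and let $I_0=\{i:r_i=0\}$. Define

$$K_0=\{v=\Pi_0v:\ h_i^TH^kv\ge0\ \text{ for } i\in I_0,\ 0\le k<N\}.$$

Let $J$ be the set of pairs $(i,k)$, with $i\in I_0$ and $k<N$, for which $h_i^TH^k$ is not identically zero on $K_0$. Let $V\subseteq\mathbb R^N$ be the subspace defined by

$$\begin{aligned}\ell_{i,\lambda,j}(z)&=0&&\text{whenever }(|\lambda|,j)>g_i,\\ h_i^TH^k\Pi_0z&=0&&\text{whenever }i\in I_0,\ (i,k)\notin J.\end{aligned}\tag{3}$$

*Lemma 2.3:* We have $\mathcal C\subseteq V$. In polynomial time one can compute the final labels, the set $J$, and vectors

- $v_r\in K_r$, for each positive $r\in\Lambda$, with $\ell_{i,r,d_i}(v_r)\ge1$ whenever $r_i=r$;
- $v_0\in K_0$, with $h_i^TH^kv_0\ge1$ for all $(i,k)\in J$.

All these vectors lie in $V$.

*Proof:* We claim that $g_i(z)\le g_i$ holds throughout the procedure, for all $z\in\mathcal C$ and all $i$. By Lemma 2.2 it holds at the start. While it holds, the same lemma gives $\Pi_rz\in K_r$. When the rule is applied to row $i$, the form $\ell_{i,r,d}$ vanishes on $K_r$, so $\ell_{i,r,d}(z)=\ell_{i,r,d}(\Pi_rz)=0$. Thus $g_i(z)\ne(r,d)$. As $g_i(z)\in\Gamma$, the claim survives the step.

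This proves the first line of (3) for $z\in\mathcal C$. For $i\in I_0$, equation (2) then reads $h_i^TH^kz=h_i^TH^k\Pi_0z$. So $\Pi_0z\in K_0$, which proves the second line.

The rule is applied at most $(m+1)N^2$ times. Each test is a linear program over a single field $\mathbb Q(r)$. Its coefficients come from the original list of forms, so their size does not grow.

At termination, every test has a solution. We let $v_r$ be the sum of the solutions for the rows with $r_i=r$, or zero if there is no such row. The set $J$ and the vector $v_0$ are obtained in the same way from rational linear programs. Each $v_r$ has only one spectral component, so its membership in $V$ follows from the definitions of $K_r$ and $J$. ∎

### B. A uniform margin

We rescale each constraint by the growth allowed by its label. Let $\mathcal F$ consist of the forms

$$f_{i,k}(z)=\frac{h_i^TH^kz}{(k+1)^{d_i}\,r_i^k}\qquad(i\notin I_0,\ k\ge0)$$

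together with the forms $h_i^TH^kz$ for $(i,k)\in J$. All other constraints vanish on $V$, so

$$\mathcal C=\{z\in V:\ f(z)\ge0\ \text{ for all }f\in\mathcal F\}.\tag{4}$$

For $i\notin I_0$, put

$$\psi_{i,k}(z)=\frac1{d_i!}\sum_{|\lambda|=r_i}\ell_{i,\lambda,d_i}(z)\,(\lambda/r_i)^k.$$

*Lemma 2.4:* There is a moderate $M$ such that, for all $z\in V$, $f\in\mathcal F$, $i\notin I_0$ and $k\ge0$,

$$|f(z)|\le M\|z\|,\qquad |f_{i,k}(z)-\psi_{i,k}(z)|\le\frac{M\|z\|}{k+1}.\tag{5}$$

Moreover, one can compute in polynomial time a point $z^*\in V$ of moderate norm with $f(z^*)\ge1$ for every $f\in\mathcal F$.

*Proof:* Fix $i\notin I_0$ and write $(r,d)=g_i$. On $V$, only the pairs $(|\lambda|,j)\le(r,d)$ occur in (2). Choose $\Delta\in(0,1)$, with $1/\Delta$ moderate, such that $|\lambda|/r\le1-\Delta$ for all eigenvalues with $|\lambda|<r$. The identity

$$\sum_{k\ge0}(k+1)\binom kj\theta^k=\frac{(j+1)\theta^j}{(1-\theta)^{j+2}}\qquad(0\le\theta<1)$$

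shows that $\binom kj|\lambda/r|^k\le N\Delta^{-N-1}/(k+1)$ for these eigenvalues. For the terms with $|\lambda|=r$, we use

$$\frac{\binom kj}{(k+1)^d}\le\frac1{k+1}\quad(j<d),\qquad\left|\frac{\binom kd}{(k+1)^d}-\frac1{d!}\right|\le\frac{N^2}{k+1}.$$

The term involving $\Pi_0$ occurs only for $k<N$, where $r^{-k}$ is moderate. This proves the second bound in (5). The first follows, because the forms $\psi_{i,k}$ and the forms indexed by $J$ have moderate norm.

We build $z^*$ in two stages. First we make each $v_r$ satisfy its own rows at all times. If $r_i=r>0$, then $h_i^TH^kv_r=r^kp_i(k)$, where

$$p_i(u)=\sum_{j\le d_i}\binom uj\ell_{i,r,j}(v_r).$$

The coefficient of $\binom u{d_i}$ is at least one. Let the moderate integer $B\ge1$ bound all the coefficients, and put $T_0=N+2BN^2$. For $u\ge T_0$ and $j<d_i$ we have $\binom uj\le\binom u{d_i}N/(u-N)$. Therefore

$$p_i(u)\ge\frac12\binom u{d_i}\ge\frac{u^{d_i}}{2N^N}\qquad(u\ge T_0).$$

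Now set

$$v_r'=2N^N(H/r)^{T_0}v_r=2N^N\sum_{j<N}\binom{T_0}{j}(H/r-I)^jv_r.$$

The last expression shows that $v_r'$ has moderate norm and can be computed in polynomial time. It lies in $V$ because $\ell_{i,r,j}((H/r-I)v)=\ell_{i,r,j+1}(v)$. Also,

$$f_{i,k}(v_r')=\frac{2N^Np_i(k+T_0)}{(k+1)^{d_i}}\ge1\qquad(r_i=r,\ k\ge0).\tag{6}$$

Second, we combine these vectors at widely separated scales. Let $\lambda_1<\dots<\lambda_p$ be the positive eigenvalues of $H$. Put $w_0=v_0$ and $w_l=v'_{\lambda_l}$. Choose a moderate integer $\Theta\ge1+M\sum_l\|w_l\|$, and set

$$z^*=\sum_{l=0}^p\Theta^lw_l.$$

Suppose $r_i=\lambda_l$. By (3), $f_{i,k}$ vanishes on $w_{l'}$ for $l'>l$. So (5) and (6) give

$$f_{i,k}(z^*)\ge\Theta^l-\Theta^{l-1}(\Theta-1)\ge1.$$

A form indexed by $J$ vanishes on $w_1,\ldots,w_p$ and is at least one on $w_0$. ∎

We can now describe $\mathcal S$. Below, $\mathbb B(y,\delta)$ is the closed Euclidean ball with center $y$ and radius $\delta$.

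*Theorem 2.5:* Let $P$ be bounded. One can decide in polynomial time whether $\mathcal S$ is empty. If it is not, then for $1\le i\le m$,

$$r_i=\max_{x\in\mathcal S}\ \limsup_{k\to\infty}\,(b_i-a_i^TG^kx)^{1/k}.\tag{7}$$

In that case one can also compute, in polynomial time, $D=\dim\mathcal S$, an affine bijection $y\mapsto z(y)$ from $\mathbb R^D$ onto $\{1\}\times\operatorname{aff}\mathcal S$ with moderate coefficients, a rational point $\hat y$, and a moderate $M$. They satisfy (5) and, with $K=\{y:z(y)\in\mathcal C\}$,

$$\mathbb B(\hat y,1/M)\subseteq K\subseteq\mathbb B(0,M),\qquad f(z(\hat y))\ge1/M\ \text{ for all }f\in\mathcal F.\tag{8}$$

*Proof:* By (4) and Lemma 2.4, $\mathcal C$ contains a neighborhood of $z^*$ in $V$. Note that $h_0^TH^kz=t$ for all $k$.

If $0\in I_0$, then $t=0$ on $V$ by (2), and $\mathcal S$ is empty. Otherwise the first coordinate of $z^*$ is $t^*=f_{0,0}(z^*)\ge1$. Then $z^\circ=z^*/t^*$ gives a point of $\mathcal S$, and $\{1\}\times\operatorname{aff}\mathcal S=V\cap\{t=1\}$.

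Assume this second case. For $i\notin I_0$, the slack of row $i$ at time $k$ is $O((k+1)^{d_i}r_i^k)$ at every feasible point, and it is at least $(k+1)^{d_i}r_i^k/t^*$ at $z^\circ$. For $i\in I_0$ it vanishes from time $N$ on. This proves (7). Applied to row $0$, the same bounds give $g_0=(1,0)$, so that $f_{0,k}(z)=t$.

Each equation in (3) involves only one spectral component. For each $\lambda$ with $\operatorname{Im}\lambda\ge0$, solve the equations for that component over $\mathbb Q(\lambda)$, and put a basis of solutions in reduced echelon form. The basis vectors for real $\lambda$, together with the real and imaginary parts of the others, form a basis of $V$.

Up to a factor $\pm2$, the coordinates of $z$ in this basis are real or imaginary parts of entries of the vectors $\Pi_\lambda z$. They are therefore bounded by a moderate multiple of $\|z\|$. The first basis vector for $\lambda=1$ has $t=1$, and all other basis vectors have $t=0$. Fixing the coefficient of that vector at one defines $z(y)$.

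The polytope $P$ lies in a ball of moderate radius, and hence so does $K$. We have $f(z^\circ)\ge1/t^*$ for all $f\in\mathcal F$. By (5), $f(z(y))\ge1/(2t^*)$ for all $y$ within distance $2^{-\mathrm{poly}(L)}$ of the coordinate vector of $z^\circ$. Choose a rational $\hat y$ within half this distance, and enlarge $M$. ∎

In view of (7), we call $r_i$ the *decay rate* of constraint $i$. It is $0$, $1$, or a positive eigenvalue of $G$. It is at most one because $P$ is bounded. If the origin is interior to $P$, then all the rates equal one, as we see by taking $x=0$.

*Example 2.1:* Take $P=[0,1]^2$ and $G=\frac16\begin{bmatrix}2&-1\\-1&2\end{bmatrix}$. No truncation describes $\mathcal S$ here [2, Proposition 2.5]. The eigenvalue $1/2$ has eigenvector $(1,-1)$, and the rows $x_1\ge0$ and $x_2\ge0$ force its coefficient to be zero. Their labels therefore fall to $(1/6,0)$, and $V=\{x_1=x_2\}$. On $V$, all the rescaled constraints coming from these two rows are the single inequality $x_1\ge0$.

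## III. A polynomial-time algorithm

From now on $\mathcal S\ne\emptyset$. For an integer $q\ge1$, define

$$\omega_q=\max\left\{\frac{|\operatorname{Arg}(\lambda^q)|}{q\ln(r_i/|\lambda|)}:\ 1\le i\le m,\ \lambda\in\operatorname{spec}G,\ 0<|\lambda|\le r_i\right\}.\tag{9}$$

Here $\operatorname{Arg}$ takes values in $(-\pi,\pi]$. We use the conventions $0/0=0$, $a/0=\infty$ for $a>0$, and $\max\emptyset=0$.

The ratio in (9) is the angle through which a mode of $G^q$ turns while it shrinks by a factor $e$ relative to a constraint. Bounding it confines $(\lambda/r_i)^q$ to a region of Stolz type, which meets the unit circle in a corner at $1$. Eigenvalues larger in modulus than all the rates play no role.

*Theorem 3.1:* Let $P$ be bounded and $\mathcal S$ nonempty. Given $q$ with $\omega_q<\infty$, an $s$-bit solution of (1) can be computed in time polynomial in $L$, $s$, $q$ and $\omega_q$.

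We first reduce the problem to an approximate feasibility test. The test receives a rational $y$ with $\|y\|\le M$ and a rational $\eta\in(0,1)$. It must make one correct assertion out of the following two:

$$\text{(A)}\quad y\notin K;\qquad\qquad\text{(B)}\quad f(z(y))\ge-\eta\ \text{ for all }f\in\mathcal F.$$

*Lemma 3.2:* An $s$-bit solution can be computed in time $\mathrm{poly}(L,s)$ using calls to this test.

*Proof:* The case $D=0$ is trivial. Otherwise we use the following theorem of Yudin and Nemirovski [17, Section 4.3]. Suppose a convex body $K$ is given with explicit inner and outer balls, and with an oracle that for rational $y$ and $\delta>0$ correctly asserts either $\operatorname{dist}(y,K)\le\delta$ or $\mathbb B(y,\delta)\not\subseteq K$. Then, for rational $\hat c$ and $\delta>0$, one can find in oracle-polynomial time a rational $\tilde y$ such that

$$\operatorname{dist}(\tilde y,K)\le\delta,\qquad \hat c^T\tilde y\le\hat c^Ty+\delta\ \text{ whenever }\mathbb B(y,\delta)\subseteq K.$$

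The balls are given by (8). To implement the oracle, we may assume $\delta<1$. Reject $y$ if $\|y\|>M$, and otherwise run the test with $\eta=\delta/(2M^2)$. In case (A), reject. In case (B), put $\tau=\eta M$. By (4) and (8), the point $(1-\tau)y+\tau\hat y$ lies in $K$, and its distance from $y$ is at most $2\tau M=\delta$.

The objective of (1) is affine in $y$ with moderate coefficients. Apply the theorem with $\delta<1/M$ and with $\hat c$ a rational vector within $\delta$ of its linear part. Now put $\tau=\delta M$. The inner ball in (8) has two consequences. First, $(1-\tau)\tilde y+\tau\hat y$ belongs to $K$. Second, if $y^*$ is optimal, then $\mathbb B((1-\tau)y^*+\tau\hat y,\delta)\subseteq K$. Hence the first point is optimal up to a moderate multiple of $\delta$, and $\delta=2^{-s-\mathrm{poly}(L)}$ suffices. ∎

*Proof of Theorem 3.1:* We implement the test in four steps. Throughout, "polynomial" allows dependence on the sizes of $y$ and $\eta$, and on $q$ and $\omega_q$.

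- **The first constraints.** Evaluate the forms with $k<N$, including those indexed by $J$, to within $\eta/8$. Assert (A) if some estimate is below $-\eta/2$. Otherwise all these forms are at least $-\eta$. Row $0$ needs no check, since $f_{0,k}(z(y))=1$.

  We treat each remaining row $i\notin I_0$ separately. Put $(r,d)=g_i$, $\zeta_\lambda=\lambda/r$ and $c_{\lambda,j}=\ell_{i,\lambda,j}(z(y))$. For $k\ge N$, the values to be checked are

  $$\varphi(k)=f_{i,k}(z(y))=(k+1)^{-d}\sum_{(|\lambda|,j)\le(r,d)}c_{\lambda,j}\binom kj\zeta_\lambda^k.\tag{10}$$

  The coefficients $c_{\lambda,j}$ are moderate, and $|\zeta_\lambda|\le1$.

- **The tail.** Write $\psi(k)=\psi_{i,k}(z(y))$. By (5), we can choose an integer $T\ge N$ with $\log T\le\mathrm{poly}(L)+\log(1/\eta)$ such that

  $$|\varphi(k)-\psi(k)|\le\eta/8\qquad(k\ge T).\tag{11}$$

  Since $\omega_q<\infty$, we have $\zeta_\lambda^q=1$ whenever $|\lambda|=r$. Thus $\psi$ has period $q$.

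  Write $k=k_0+qu$ with $N\le k_0<N+q$ and $u\ge0$. For $u>T$, periodicity and (11) give $\varphi(k)\ge\varphi(k_0+qT)-\eta/4$. So it suffices, for each $k_0$, either to find that $\varphi$ takes a negative value or to certify that $\varphi(k_0+qu)\ge-5\eta/8$ for $0\le u\le T$.

- **Approximation on blocks.** Compute an integer $W$ with $1+\omega_q\le W\le3+\omega_q$. This is possible because each denominator in (9) is either zero or has a moderate inverse. Let $\beta_\lambda=-\operatorname{Log}(\zeta_\lambda^q)$, using the principal logarithm. Then $\zeta_\lambda^k=\zeta_\lambda^{k_0}e^{-\beta_\lambda u}$, and (9) gives

  $$|\beta_\lambda|\le W\operatorname{Re}\beta_\lambda.$$

  Cover the integers in $[0,T]$ by consecutive blocks $u_0\le u\le u_0+\lfloor u_0/(2W)\rfloor$. Each starting point exceeds the previous one by a factor of at least $1+1/(2W)$, so there are $O(W\log T)$ blocks.

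  Fix a block and $\beta=\beta_\lambda$, and put $a=u_0\operatorname{Re}\beta\ge0$. On the block, $|\beta(u-u_0)|\le a/2$. When $\operatorname{Re}w\le0$, the Taylor remainder of $e^w$ after $\nu$ terms is at most $|w|^\nu/\nu!$ in modulus. Hence

  $$\left|e^{-\beta u}-e^{-\beta u_0}\sum_{l<\nu}\frac{(-\beta(u-u_0))^l}{l!}\right|\le e^{-a}\frac{(a/2)^\nu}{\nu!}\le2^{-\nu}.$$

  Substitute these expansions into (10). The factors $c_{\lambda,j}\binom kj$ are at most $2^{\mathrm{poly}}$ in modulus, so a polynomial value of $\nu$ makes the total error in $(k+1)^d\varphi(k)$ at most $\eta/16$. The numbers $e^{-\beta u_0}=\zeta_\lambda^{qu_0}$ can be approximated by repeated squaring. Taking real parts and rounding the coefficients to polynomially many bits, we obtain in polynomial time a rational polynomial $p$ with

  $$|p(u)-(k+1)^d\varphi(k)|\le\eta/8\quad\text{on the block}.$$

- **Checking a block.** Decide whether the polynomial $p(u)+\frac\eta2(k_0+qu+1)^d$ is nonnegative at all integers of the block. To do so, isolate its real roots, and evaluate it at the integers next to them and at the two ends of the block. This takes polynomial time.

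  A negative value implies $\varphi(k)<0$, and we assert (A). Otherwise $\varphi(k)\ge-5\eta/8$ throughout the block.

If all rows, residues and blocks pass, we assert (B). Lemma 3.2 completes the proof. ∎

*Corollary 3.3:* Fix $\rho^*\in(0,1)$. For bounded $P$ and nonempty $\mathcal S$, an $s$-bit solution can be computed in time $\mathrm{poly}(L,s)$ in each of the following cases.

1) All eigenvalues of $G$ are real.
2) The origin is interior to $P$, and no nonreal eigenvalue satisfies $\rho^*<|\lambda|\le1$.
3) No nonreal eigenvalue satisfies $\rho^*r<|\lambda|\le r$, where $r$ is $1$ or an eigenvalue of $G$ in $(0,1)$.

*Proof:* Take $q=2$. Real eigenvalues contribute zero to (9). In all three cases, every other eigenvalue contributes at most $\pi/(2\ln(1/\rho^*))$. ∎

Under the two hypotheses of [1], we have $\omega_1\le\pi/(1-\rho(G))$. If $\rho(G)\le\rho^*$, then $\mathrm{opt}$ is a rational number of polynomial size by [2, Theorem 2.7]. Continued fractions then recover it exactly from an $s$-bit solution with $s=\mathrm{poly}(L)$.

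Theorem 3.1 also reaches beyond Corollary 3.3. With an interior origin, it allows any number of nonreal eigenvalues exponentially close to the unit circle, as long as $|\operatorname{Arg}\lambda|\le\mathrm{poly}(L)\ln(1/|\lambda|)$ for each of them.

## IV. Solving arbitrary instances with an NP oracle

We now drop all spectral assumptions.

*Theorem 4.1:* For every instance with bounded $P$ and nonempty $\mathcal S$, an $s$-bit solution can be computed in time $\mathrm{poly}(L,s)$ with an NP oracle.

The new difficulty is that $\psi$ need not be periodic, and we have no adequate bound on the first time at which it becomes negative. As in [18], we replace the tail by the closure of an orbit on a torus. This requires the multiplicative relations among the phases.

Algorithms for relations among polynomial roots are studied in [19], [20], and we claim no novelty for the next lemma. We include a proof because the running time must not depend polynomially on the degree of the splitting field.

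*Lemma 4.2:* Let $r\in\Lambda$ be positive, and let $\zeta_1,\ldots,\zeta_p$ be the numbers $\lambda/r$ with $\lambda\in\Lambda$ and $|\lambda|=r$. Write $\zeta^e=\prod_l\zeta_l^{e_l}$. With an NP oracle, generators of the lattice $\mathcal L=\{e\in\mathbb Z^p:\zeta^e=1\}$ can be found in polynomial time.

*Proof:* Let $F$ be the splitting field of the characteristic polynomial of $H$. Its degree $D_F\le N!$ is moderate. For each prime $\ell$, fix an extension $\operatorname{ord}_\ell$ of the $\ell$-adic valuation to $F$. For nonzero $\alpha\in F$, put

$$\Phi(\alpha)=\frac1{D_F}\sum_{\sigma\in\operatorname{Gal}(F/\mathbb Q)}\Big[(\ln|\sigma\alpha|)^2+\sum_\ell(\operatorname{ord}_\ell\sigma\alpha)^2\Big].$$

If $\alpha$ is a root of unity, then $\Phi(\alpha)=0$. Otherwise there are two cases. Either some valuation in the sum is nonzero, and hence at least $1/D_F$ in absolute value. Or $\alpha$ is an algebraic integer, and then it has a conjugate of modulus at least $1+1/(30D_F^2\ln6D_F)$ by [21]. In both cases $\Phi(\alpha)\ge2^{-\mathrm{poly}(L)}$.

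The map $e\mapsto\Phi(\zeta^e)$ is a quadratic form, with matrix entries

$$\tfrac12\big(\Phi(\zeta_a\zeta_b)-\Phi(\zeta_a)-\Phi(\zeta_b)\big).$$

Each value here is an average over the roots of one minimal polynomial. That polynomial has degree at most $N^3$ and can be computed in polynomial time. The moduli of its roots can be approximated numerically, and their valuations are read from its Newton polygons. Only the primes dividing its leading or constant coefficient matter, and the oracle finds these primes.

After this preprocessing, we can decide in polynomial time, for $e$ given in binary, whether $\zeta^e$ is a root of unity. A root of unity in $F$ has order at most $2D_F^2$, so it either equals $1$ or is at distance at least $D_F^{-2}$ from $1$. Numerical evaluation of $\zeta^e$ therefore decides whether $e\in\mathcal L$.

By Masser's theorem [22], $\mathcal L$ has a basis with entries at most $(2pD_Fh)^{O(p)}$ in absolute value, where $h\ge1$ bounds the logarithmic heights of the $\zeta_l$. This bound is moderate. Using the oracle, repeatedly find a relation within the bound that lies outside the lattice generated so far. Each new relation either raises the rank or at least halves the covolume. The covolume is always moderate and at least one, so the process ends after polynomially many rounds. ∎

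*Proof of Theorem 4.1:* We implement the test of Lemma 3.2. The first step in the proof of Theorem 3.1 and the estimate (11) did not use $\omega_q$, so we keep them.

Fix a row. Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of modulus $r$, and let $\zeta_l=\lambda_l/r$. Let the rows of $E$ be the generators given by Lemma 4.2. Define

$$\mathcal A=\{\alpha\in[0,1]^p:\ E\alpha\text{ is integral}\},\qquad\Psi(\alpha)=\frac1{d!}\operatorname{Re}\sum_lc_{\lambda_l,d}\,e^{2\pi\mathrm i\alpha_l}.$$

By Kronecker's theorem, the closure of $\{(\zeta_1^k,\ldots,\zeta_p^k):k\ge T\}$ is the image of $\mathcal A$ under $\alpha\mapsto(e^{2\pi\mathrm i\alpha_l})_l$. Hence

$$\inf_{k\ge T}\psi(k)=\min_{\alpha\in\mathcal A}\Psi(\alpha).$$

The set $\mathcal A$ is a union of rational polytopes whose vertices have polynomial size. Each of its points is a convex combination of at most $p+1$ vertices of one of these polytopes, and $\Psi$ has a moderate Lipschitz constant. Rounding the weights shows that some rational point of $\mathcal A$, of polynomially bounded size, minimizes $\Psi$ to within $\eta/8$.

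Fix deterministic polynomial-time routines that estimate $\varphi(k)$, for $k\le T$ given in binary, and $\Psi(\alpha)$, both to within $\eta/8$. Ask the oracle whether an estimate below $-\eta/2$ is produced by some integer $k\in[N,T]$, or by some rational $\alpha\in\mathcal A$ within the size bound. This is an NP question.

Suppose the answer is yes. Then either $\varphi(k)<0$ for some $k\le T$, or $\psi(k)<-\eta/4$ for some $k\ge T$. In the second case $\varphi(k)<0$ by (11). In both cases we assert (A).

Suppose the answer is no. Then $\varphi(k)\ge-5\eta/8$ for $N\le k\le T$, and $\min_{\mathcal A}\Psi\ge-3\eta/4$. By (11), $\varphi(k)\ge-7\eta/8$ for all $k\ge N$. If this happens for every row, we assert (B). ∎

Our last result shows that a small spectral radius does not suffice once the origin is on the boundary. It adapts the encoding by cycles of prime lengths used for linear recurrences by Blondel and Portier [23].

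*Theorem 4.3:* Computing an $s$-bit solution is NP-hard, even when $P$ is bounded, $0\in P$, $\rho(G)=1/2$ and $s=O(\log L)$. On the hard instances, $\omega_1$ is moderate, and $\omega_Q=0$ for a known moderate $Q$.

*Proof:* We reduce from 3-colorability of a graph with $\mu\ge2$ edges. Assign the first few odd primes to the vertices, one prime $p_u$ to each vertex $u$. Put $Q=\prod_up_u$ and $\gamma=1-1/(4\mu Q)$.

The variables are $\sigma$ and $y_{e,\alpha,\beta}$, where $e=uv$ is an edge, $\alpha\in\mathbb Z/p_u$ and $\beta\in\mathbb Z/p_v$. The map $G$ replaces $\sigma$ by $\sigma/2$ and $y_{e,\alpha,\beta}$ by $(\gamma/2)\,y_{e,\alpha+1,\beta+1}$. The polytope is

$$\sigma\le1,\qquad-\sigma\le y_{e,\alpha,\beta}\le\sigma,\qquad\sum_ey_{e,0,0}\le\sigma.$$

A point of $P$ is feasible if and only if $\gamma^k\sum_ey_{e,k,k}\le\sigma$ for all $k\ge0$. We maximize

$$\frac16\sum_e\ \sum_{\alpha,\beta\in\{0,1,2\},\ \alpha\ne\beta}y_{e,\alpha,\beta}.$$

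Suppose the graph has a proper coloring with colors $0,1,2$. Permuting the colors gives six proper colorings. By the Chinese remainder theorem, each has the form $u\mapsto k\bmod p_u$ for some $0\le k<Q$. The objective is the average of $\sum_ey_{e,k,k}$ over these six values of $k$. It is therefore at most $\gamma^{-Q}\le1+1/(3\mu)$.

Suppose the graph is not 3-colorable. Set $\sigma=1$. Give the value $1/(\mu-1)$ to the variables that appear in the objective, and zero to the others. For each $k$, at most $\mu-1$ of the numbers $y_{e,k,k}$ are nonzero, so this point is feasible. Its value is $\mu/(\mu-1)>1+1/\mu$. Accuracy $1/(2\mu)$ thus separates the two cases.

Finally, the point $\sigma=1$, $y=0$ is feasible, so the rates are $1$ for the first constraint and $1/2$ for the others. The eigenvalues of $G$ are $1/2$ and numbers of the form $\gamma/2$ times a $Q$-th root of unity. Hence $\omega_1\le\pi/(1-\gamma)=4\pi\mu Q$ and $\omega_Q=0$. ∎

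Unless P = NP, it follows that neither $q$ nor $\omega_q$ can be replaced by its logarithm in Theorem 3.1. Together, Theorems 4.1 and 4.3 show that all feasible R-LD-LPs over polytopes admit $s$-bit solutions in time $\mathrm{poly}(L,s)$ if and only if P = NP.
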